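# The price of a sequential design in uniform error bounds for smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The noise part of the error of the smoothing spline of order $m$ on $[0,1]$ is bounded when each design point may depend in any way on the earlier observations. For conditionally sub-Gaussian noise, the bound holds simultaneously for all points, all sample sizes, and all smoothing parameters giving $d>m+1$ degrees of freedom. It is the usual standard error, increased by an arbitrarily small fraction of the Bayesian one, times a multiplier. At a fixed confidence level, the squared multiplier is $2\log d$, plus multiples of an iterated logarithm and of the logarithm of a doubling constant of the design. The constant $2$ cannot be lowered, even for fixed designs. The doubling term can be dropped for $m=1$, but not for $m\ge2$. For bounded doubling constants and large enough local sample sizes, the same leading term is obtained almost surely for martingale noise with $\kappa>2$ bounded conditional moments. For undersmoothed splines, and designs comparable to the uniform one at the scale of the bandwidth, this gives almost sure confidence bands of the fixed-design width, without independence, mixing or stationarity.

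## 1. Introduction

This paper concerns the uniform error of the smoothing spline when each design point may be chosen after looking at the earlier responses. We give a finite-sample bound whose leading constant is that of a fixed design, and identify the extra term that a sequential design can cause. Confidence bands are obtained as an application.

Let $(\mathcal F_i)_{i\ge0}$ be a filtration, and consider the observations
$$Y_i=f_o(X_i)+D_i,\qquad i=1,2,\dots \tag{1.1}$$
The only standing assumption on the design is that
$$X_i\in[0,1]\text{ is }\mathcal F_{i-1}\text{-measurable, and }D_i\text{ is }\mathcal F_i\text{-measurable.}\tag{1.2}$$
This covers fixed and independent random designs, autoregressions, and designs produced by bandit or control algorithms. For the noise, assume at first that
$$\mathbb E[\,e^{yD_i}\mid\mathcal F_{i-1}]\le e^{\sigma^2y^2/2}\quad\text{for all }y\in\mathbb R.\tag{1.3}$$

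For independent, identically distributed data with a design density bounded above and below, Eggermont and LaRiccia [8] showed that the uniform error of the smoothing spline is almost surely of order at most
$$\sqrt{h^{2m}+(nh)^{-1}\{\log(1/h)\vee\log\log n\}},$$
uniformly over a range of the smoothing parameter $h$. They relied on Einmahl and Mason [9], and noted that knowledge of the constant would give confidence bands like those of Deheuvels and Mason [4]. For spline bands with independent data, see also [17]. For kernel estimators, bands under weak dependence are in [21], and pointwise bounds under martingale noise are in [6].

Under (1.2) alone, the standard tool is the self-normalized inequality of [1, 3, 5]. Its squared multiplier contains a log-determinant, which is at least as large as the degrees of freedom. Vakili, Scarlett and Javidi [19] asked whether a logarithmic multiplier would do. For general kernels it does not, see [10, 13]. Smaller multipliers have been obtained by changing the estimator to separate fits on the cells of a partition [11, 15]. Here the estimator is left unchanged.

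The smoothing spline $f^{nh}$ is the solution of
$$\text{minimize}\quad \tfrac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\|f^{(m)}\|^2\quad\text{over }f\in W^{m,2}(0,1),\tag{1.4}$$
where $\|\cdot\|$ is the $L^2(0,1)$ norm. Suppose that $X_1,\dots,X_n$ take at least $m$ distinct values, and let $R_{nh}$ be the reproducing kernel of $W^{m,2}(0,1)$ for the inner product
$$\langle f,g\rangle_{nh}=\sum_{i=1}^nf(X_i)g(X_i)+nh^{2m}\int_0^1f^{(m)}g^{(m)}.\tag{1.5}$$
Then $f^{nh}(t)=\sum_iY_iR_{nh}(X_i,t)$, and the noise part of the error is
$$\varphi^{nh}(t)=\sum_{i=1}^nD_i\,R_{nh}(X_i,t).\tag{1.6}$$
The weight of $D_i$ depends on the later design points, and hence on $D_i$ itself. So (1.6) is not a martingale sum, and need not have mean zero.

The results involve four observable quantities. The first three are
$$s_{nh}(t)^2=\sum_{i=1}^nR_{nh}(X_i,t)^2,\qquad b_{nh}(t)^2=R_{nh}(t,t),\qquad d_{nh}=\sum_{i=1}^nR_{nh}(X_i,X_i).\tag{1.7}$$
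Thus $\sigma s_{nh}$ is the standard error computed as if the design were fixed, $\sigma b_{nh}$ is the Bayesian standard error of Wahba [20], and $d_{nh}$ is the number of degrees of freedom. The pair $(n,h)$ is called *admissible* if there are at least $m$ distinct design points and $d_{nh}>m+1$. This excludes only fits within one degree of freedom of a polynomial fit, and it implies $h<1$.

For the fourth quantity, let $W_n$ be the empirical measure of the design. For intervals $I,I'\subset[0,1]$, put
$$\ell(I)=h^{-2m}|I|^{2m-1}W_n(I),\qquad \chi_{nh}=\sup\Big\{\frac{1+\ell(I')}{1+\ell(I)}\ \Big|\ I\subset I',\ |I'|\le2|I|\Big\}.\tag{1.8}$$
Intervals with $\ell(I)\approx1$ have the length of the local bandwidth of Silverman [18], so $\chi_{nh}$ is a doubling constant of the design at and above that scale. Always $1\le\chi_{nh}\le1+h^{-2m}$.

**Main Theorem.** *Assume (1.1)–(1.3). For every $\varepsilon>0$ there is a constant $C$, depending only on $m$ and $\varepsilon$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
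$$|\varphi^{nh}(t)|\le\sigma\{s_{nh}(t)+\varepsilon\,b_{nh}(t)\}\sqrt{2\log(d_{nh}/\delta)+C\log\chi_{nh}+C\log\log(16n/h)}\tag{1.9}$$
*for all admissible $(n,h)$ and all $t\in[0,1]$. If $m=1$, this holds without the term $C\log\chi_{nh}$.*

Both $h$ and the time of stopping may therefore depend on the data. We shall see that $s_{nh}\le b_{nh}\le c\,\chi_{nh}^c\,s_{nh}$ and $d_{nh}\le(m+1)\lceil1/h\rceil$. So for *every* sequential design, the square root in (1.9) is at most of the order $\sqrt{\log(1/h)\vee\log\log n}$ found in [8]. If $\chi_{nh}$ is bounded and $\log d_{nh}$ dominates the iterated logarithm, the bound becomes $\sigma s_{nh}(t)\sqrt{2\log d_{nh}}$, up to a factor arbitrarily close to one.

Neither the constant $2$ nor the distinction between $m=1$ and $m\ge2$ is an artifact of the proof.

**Theorem 1.** *Let the $D_i$ be independent standard normal, and let $\varepsilon>0$.*

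*(a) For nonrandom designs and $h=h_n$ with $\chi_{nh}$ bounded and $d_{nh}\to\infty$,*
$$\mathbb P\Big[\sup_t\frac{|\varphi^{nh}(t)|}{s_{nh}(t)}\ge(1-\varepsilon)\sqrt{2\log d_{nh}}\Big]\to1 .$$

*(b) Let $m\ge2$. There are a design satisfying (1.2) and a constant $\lambda>0$ such that, for $h=(\lambda/n)^{1/(2m)}$, the pair $(n,h)$ is admissible for large $n$, $d_{nh}$ is bounded, and*
$$\mathbb P\Big[\sup_t\frac{\varphi^{nh}(t)^2}{b_{nh}(t)^2}\ge\Big(\frac2\pi-\varepsilon\Big)\log n\Big]\to1 .$$

In (b), $\log\chi_{nh}\le\log n+O(1)$, so the doubling term in (1.9) is needed and has the right order. Moreover $2\log(1/h)\sim m^{-1}\log n$ and $2/\pi>1/2$, so in this example even the multiplier $\sqrt{2\log(1/h)}$ fails. We do not determine the best coefficient of $\log\chi_{nh}$.

For bounded doubling constants, (1.3) may be replaced by the martingale form of the moment condition in [8],
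$$\mathbb E[D_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\,|D_i|^\kappa\mid\mathcal F_{i-1}]\le B^\kappa,\tag{1.10}$$
with constants $\kappa>2$ and $B>0$. Let $\sigma_i^2=\mathbb E[D_i^2\mid\mathcal F_{i-1}]$ and $\bar s_{nh}(t)^2=\sum_{i\le n}\sigma_i^2R_{nh}(X_i,t)^2$.

**Theorem 2.** *Assume (1.1), (1.2) and (1.10). Fix $\chi_0\ge1$ and $\beta>2/\kappa$. Let $\mathcal H_n$ be the random set of $h$ such that $(n,h)$ is admissible, $\chi_{nh}\le\chi_0$, and $\sup_tb_{nh}(t)^2\le n^{-\beta}$. For every $\varepsilon>0$ there is a nonrandom $C$ such that almost surely, for all large $n$, all $h\in\mathcal H_n$ and all $t$,*
$$|\varphi^{nh}(t)|\le\{\bar s_{nh}(t)+\varepsilon\,s_{nh}(t)\}\sqrt{2\log d_{nh}+C\log\log n}.$$

To include the bias, fix $w_1,w_2>0$ and consider two conditions on the realized design,
$$W_n(I)\ge w_1|I|\quad\text{for all intervals }I\subset[0,1]\text{ with }|I|\ge h,\tag{1.11}$$
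$$W_n(I)\le w_2|I|\quad\text{for the same intervals.}\tag{1.12}$$

**Corollary 3.** *Assume (1.1), (1.2) and $f_o\in W^{m,\infty}(0,1)$, and let $h_0=h_0(m,w_1)>0$ be small enough. Consider two cases.*

*(i) Condition (1.3) holds, and $\mathcal G_n$ is the set of $h\le h_0$ satisfying (1.11).*

*(ii) Condition (1.10) holds, $0<\gamma<1-2/\kappa$, and $\mathcal G_n$ is the set of $h\in[n^{-\gamma},h_0]$ satisfying (1.11) and (1.12).*

*In both cases, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal G_n}\frac{\|f^{nh}-f_o\|_\infty}{\sqrt{h^{2m}+(nh)^{-1}\{\log(1/h)\vee\log\log n\}}}<\infty.\tag{1.13}$$
*In case (ii), suppose also that $\sigma_i\le\sigma$ for a constant $\sigma>0$, and let $h=h_n\in\mathcal G_n$ be random with $nh_n^{2m+1}/\log n\to0$ almost surely. Then for every $\varepsilon>0$, almost surely for all large $n$,*
$$|f^{nh}(t)-f_o(t)|\le(1+\varepsilon)\,\sigma\,s_{nh}(t)\sqrt{2\log d_{nh}}\quad\text{for all }t\in[0,1].\tag{1.14}$$

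The designs of [8] eventually satisfy (1.11) and (1.12) for $h\ge n^{-\gamma}$, by Bernstein's inequality. In general $W_n$ need not converge, so there is no limiting equivalent kernel, and we work with the exact one. Sections 2 and 3 show that, for any design, it decays geometrically across cells that each carry a bounded number of degrees of freedom. Section 4 gives a union bound in which a window is paid for only to the extent that it receives data. This is the source of the term $\log d_{nh}$.

## 2. The smoothing spline estimator

This section and the next are deterministic. Fix $n$ and $h$, assume at least $m$ distinct design points, and drop the subscripts from $R,s,b,d,\chi$. Constants $c$ depend only on $m$. Constants $C$ may also depend on $\varepsilon$ and other fixed parameters. Intervals have positive length, lie in $[0,1]$, and may or may not contain their endpoints.

Write
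$$\lambda=nh^{2m},\qquad\mu(f)=\sum_{i\le n}f(X_i),\qquad S(f)=\sum_{i\le n}D_if(X_i),\qquad R_t=R(t,\cdot),$$
and $\mu(I)=\mu(1_I)$. Then $\ell(I)=\lambda^{-1}|I|^{2m-1}\mu(I)$, and
$$\varphi^{nh}(t)=S(R_t),\qquad s(t)^2=\mu(R_t^2),\qquad b(t)=\|R_t\|_{nh}=\sup\{f(t):\|f\|_{nh}\le1\}.\tag{2.1}$$
In particular $s\le b$. We use two local quadratic forms,
$$E_I(f)=\mu(f^21_I)+\lambda\int_I|f^{(m)}|^2,\qquad N_I(f)=\lambda|I|^{-2m}\int_If^2+\lambda\int_I|f^{(m)}|^2.\tag{2.2}$$
The Sobolev inequalities on the unit interval give, after scaling,
$$\lambda|I|^{1-2m}\sup_If^2+\sum_{k=0}^m\lambda|I|^{2k-2m}\int_I|f^{(k)}|^2\le c\,N_I(f).\tag{2.3}$$
A *cutoff of width $a$* for a point or an interval is a smooth function $\psi$ with $0\le\psi\le1$, equal to $1$ on that set, vanishing at distance $a$ or more from it, and satisfying $\|\psi^{(m)}\|^2\le c\,a^{1-2m}$.

**Definition 1.** For an interval $I$, let
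$$\vartheta(I)=\lambda^{-1}|I|\,\min_\omega\mu(\omega^21_I),$$
where $\omega$ ranges over the products $(x-z_1)\cdots(x-z_{m-1})$ with all $z_j\in\bar I$, and $\omega=1$ if $m=1$. Let $\omega_I$ be a minimizer. The interval $I$ is *resolved* if $\vartheta(I)\ge1$.

Clearly $\vartheta\le\ell$. Also $\vartheta(I)$ increases with $I$, because moving a zero of $\omega$ to the nearest point of $\bar I$ does not increase $|\omega|$ on $I$.

**Lemma 1.** *Let $I$ be an interval.*

*(a) There is a bounded linear map $P_I$ from $W^{m,2}(I)$ to the polynomials of degree less than $m$ such that*
$$|f-P_If|^2\le|I|\,\omega_I^2\int_I|f^{(m)}|^2\quad\text{on }I.$$

*(b) If $I$ is resolved, then $N_I(f)\le c\,E_I(f)$ for all $f\in W^{m,2}(I)$.*

*(c) If $I$ is unresolved, it contains an interval $I_0$ with $|I_0|\ge|I|/(3m)$ and $\ell(I_0)<1$. Hence $1+\ell(I')\le2\chi^{1+\log_2(3mK)}$ whenever $I\subset I'$ and $|I'|\le K|I|$.*

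*Proof.* (a) Let $z_1,\dots,z_{m-1}$ be the zeros of $\omega_I$, and let $g(x)$ be the divided difference $f[z_1,\dots,z_{m-1},x]$. Newton's formula gives $f=q+\omega_Ig$, where $q$ is a polynomial of degree less than $m-1$. With $z_0$ the left endpoint of $I$, put $P_If=q+g(z_0)\omega_I$. Every value of $g$ is a value of $f^{(m-1)}/(m-1)!$ on $\bar I$. So $|g(x)-g(z_0)|\le\int_I|f^{(m)}|$, and Cauchy–Schwarz gives the claim.

(b) Let $\zeta\in\mathbb C$, and let $z$ be the point of $\bar I$ nearest to it. For $x,y\in\bar I$,
$$|x-z|\,|y-\zeta|\le|I|\,(|x-z|+|z-\zeta|)\le2|I|\,|x-\zeta|.$$
Apply this to the zeros of $p=P_If$, adding arbitrary points $z\in\bar I$ if $p$ has degree less than $m-1$. We obtain a product $\omega$ as in Definition 1 with $|p(y)\omega(x)|\le(2|I|)^{m-1}|p(x)|$. Square, sum over the design points $x\in I$, and use (a):
$$\vartheta(I)\,\lambda|I|^{1-2m}\sup_Ip^2\le c\,\mu(p^21_I)\le c\,\mu(f^21_I)+c\,\vartheta(I)\,\lambda\int_I|f^{(m)}|^2.$$
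Dividing by $\vartheta(I)\ge1$ gives $\lambda|I|^{1-2m}\sup_Ip^2\le cE_I(f)$. By (a), the same bound holds for $f-p$, and (b) follows.

(c) The zeros of $\omega_I$ cut $I$ into at most $m$ parts. Let $I_0$ be the middle third of the longest. Then $|\omega_I|\ge|I_0|^{m-1}$ on $I_0$, so $\ell(I_0)\le\vartheta(I)<1$. One passes from $I_0$ to $I'$ in at most $1+\log_2(3mK)$ doublings. $\square$

We recall that if $(e_k)$ is an orthonormal basis of a closed subspace $H_0$ of a reproducing kernel Hilbert space, then
$$\sum_ke_k(x)^2=\sup\{f(x)^2:f\text{ in the unit ball of }H_0\}.\tag{2.4}$$
In particular, $d=\sum_k\mu(e_k^2)$ for every orthonormal basis of the whole space with inner product (1.5). So for any orthogonal family $(\psi_k)$ of nonzero functions,
$$d\ge\sum_k\mu(\psi_k^2)\big/\|\psi_k\|_{nh}^2.\tag{2.5}$$

**Lemma 2.** *(a) If $I_1,\dots,I_k$ is a partition of $[0,1]$ into intervals, then $d\le mk+\sum_j\vartheta(I_j)$.*

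*(b) If $I_1,\dots,I_k$ are disjoint intervals of equal length, then $\sum_j\min\{1,\ell(I_j)\}\le c\,d$.*

*Proof.* (a) The subspace $H_0$ on which all the $P_{I_j}$ vanish has codimension at most $mk$. By (2.4) and Lemma 1(a), an orthonormal basis of $H_0$ contributes at most $\sum_j\vartheta(I_j)$ to $d$. Each of the remaining basis functions contributes at most $1$.

(b) Number the intervals from left to right, and let $\psi_j$ be a cutoff of width $|I_j|/2$ for $I_j$. Then $\mu(\psi_j^2)/\|\psi_j\|_{nh}^2\ge\ell(I_j)/(\ell(I_j)+c)$. Apply (2.5) to the even and to the odd indices separately. $\square$

With $k=\lceil1/h\rceil$ equal intervals, (a) gives $d\le(m+1)\lceil1/h\rceil$. With $k=1$, it shows that if $(n,h)$ is admissible, then $h^{-2m}\ge\vartheta([0,1])>1$. In that case $[0,1]$ is resolved and $h<1$.

## 3. The design cells

Let $(n,h)$ be admissible. Dyadic intervals are taken closed on the left and open on the right, except that the point $1$ is added to those ending there. A *grid interval of type $(j,r)$* is a union of $r$ consecutive dyadic intervals of length $2^{-j}$.

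We construct a partition in the manner of Birman and Solomyak [2]. A *brick* is a maximal dyadic interval with $\ell<1$. The bricks form a finite partition of $[0,1]$. Each brick is unresolved, and its dyadic parent has $\ell\ge1$.

Going from left to right, collect bricks until their union is resolved, call the union a *cell*, and start again. If an unresolved interval is left over at the end, join it to the last cell. This gives cells $J_1,\dots,J_M$. Each is resolved, and each is a disjoint union of at most three unresolved intervals.

For an interval $U$, let $U^*$ be the set of points of $[0,1]$ within distance $|U|$ of $U$.

**Lemma 3.** *The number of cells satisfies $d/(3m+3)\le M\le c\,d\log(2/h)$. If $U$ is a union of at most $K$ consecutive cells, then $U$ is resolved, and it is a grid interval of a type $(j,r)$ with*
$$r\le2\,\ell(U^*)\le4\chi^{C},\qquad2^{-j}\ge h^2/2,$$
*where $C$ depends only on $m$ and $K$.*

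*Proof.* The lower bound on $M$ is Lemma 2(a). An interval with $\ell\ge1$ has length at least $h^{2m/(2m-1)}\ge h^2$. By Lemma 2(b), at most $cd$ dyadic intervals of any one length have $\ell\ge1$. Counting the parents of the bricks gives the upper bound on $M$.

The set $U$ is resolved because it contains a cell. It also contains an unresolved interval of length at least $|U|/(3K)$, so $\ell(U^*)\le2\chi^C$ by Lemma 1(c). Let $2^{-j}$ be the length of a shortest brick in $U$, and let $G$ be its parent. Then $U$ has type $(j,r)$ with $r=2^j|U|$. Since $\ell(G)\ge1$ and $G\subset U^*$, we have $|G|\ge h^2$ and $\ell(U^*)\ge|U^*|/|G|\ge r/2$. $\square$

Exponential decay of spline weights is known for regular designs, see [16, 18]. When distance is counted in cells, the usual hole-filling argument proves it for all designs.

**Lemma 4.** *There is a $\rho\in(0,1)$, depending only on $m$, such that for $t\in J_k$ and $K\ge0$,*
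$$\sum_{|i-k|>K}E_{J_i}(R_t)\le\rho^K\,b(t)^2,\qquad\sum_{|i-k|>K}E_{J_i}(R_t)^{1/2}\le c\,\rho^{K/2}\,b(t).$$

*Proof.* For $i>k$, let $T_i=\sum_{j\ge i}E_{J_j}(R_t)$. Take a smooth $\eta$ with values in $[0,1]$, equal to $0$ to the left of $J_i$ and to $1$ to the right of it, with $|\eta^{(q)}|\le c|J_i|^{-q}$ for $q\le m$. Leibniz' rule, (2.3) and Lemma 1(b) give $E_{J_i}(\eta R_t)\le cE_{J_i}(R_t)$.

Now $\langle R_t,\eta R_t\rangle_{nh}=\eta(t)R_t(t)=0$. The part of this inner product to the right of $J_i$ equals $T_{i+1}$, and the part to the left vanishes. Hence
$$T_{i+1}\le E_{J_i}(R_t)^{1/2}E_{J_i}(\eta R_t)^{1/2}\le c\,(T_i-T_{i+1}).$$
So $T_{i+1}\le\rho T_i$ with $\rho=c/(1+c)$. The same holds to the left of $J_k$. Since $\sum_iE_{J_i}(R_t)=b(t)^2$, the first inequality follows. It implies the second by summing a geometric series. $\square$

**Lemma 5.** *If $t$ lies in the cell $J$, then $b(t)^2\le c\,\lambda^{-1}|J|^{2m-1}$ and $b(t)\le c\,\chi^c s(t)$.*

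*Proof.* By (2.3) and Lemma 1(b) applied to $R_t$, we have $\lambda|J|^{1-2m}b(t)^4\le c\,b(t)^2$. This is the first claim.

Let $\psi$ be a cutoff of width $K|J|$ for the point $t$, with $K\ge1$. Let $I'\supset J$ be the set of points of $[0,1]$ within $K|J|$ of $t$. By the first claim,
$$1=\langle R_t,\psi\rangle_{nh}\le s(t)\,\mu(I')^{1/2}+c\,K^{1/2-m}.$$
For a suitable $K=K(m)$, this gives $1\le4s(t)^2\mu(I')$. Thus $b(t)^2\le c\,\ell(I')s(t)^2$. Since $J$ contains an unresolved interval of length at least $|J|/3$, Lemma 1(c) bounds $\ell(I')$ by $2\chi^c$. $\square$

## 4. Random sums

The cells are random, so we need bounds that hold for all grid intervals at once. To cover both noise conditions, assume there are $\mathcal F_i$-measurable $v_i\ge0$ with
$$\mathbb E[\exp(yD_i-y^2v_i/2)\mid\mathcal F_{i-1}]\le1\quad\text{for all }y\in\mathbb R.\tag{4.1}$$
By approximation and Fatou's lemma, this extends to $\mathcal F_{i-1}$-measurable $y$. Let $\nu(f)=\sum_{i\le n}v_if(X_i)$.

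For a nonrandom interval $U$ and $\tau>0$, give $W^{m,2}(U)$ the norm
$$\|f\|_{U,\tau}^2=\tau|U|^{-2m}\int_Uf^2+\tau\int_U|f^{(m)}|^2.$$
Let $T$ be the positive finite-rank operator on this space with quadratic form $\nu(f^21_U)$. Define
$$\Delta_n(U,\tau)=\det(\mathrm{Id}+T),\qquad Q_n(U,\tau)=\sup_{f\ne0}\frac{S(f1_U)^2}{\nu(f^21_U)+\|f\|_{U,\tau}^2}.$$
By (2.3) and (2.4),
$$2\,(1-\Delta_n^{-1/2})\le\log\Delta_n\le\operatorname{tr}T\le c\,\tau^{-1}|U|^{2m-1}\nu(U).\tag{4.2}$$

**Proposition 1** (the method of mixtures [1, 3, 5]). *Under (1.2) and (4.1), $\mathcal M_n(U)=\Delta_n^{-1/2}\exp(Q_n/2)$ is a supermartingale with $\mathcal M_0(U)=1$.*

*Proof.* For each fixed function $g$, the process $\exp\{S(g1_U)-\nu(g^21_U)/2\}$ is a supermartingale. Average it over an independent centered Gaussian process $g$ whose covariance is the reproducing kernel for $\|\cdot\|_{U,\tau}$. For each $n$ the average is a finite-dimensional Gaussian integral, and its value is $\mathcal M_n(U)$. $\square$

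An ordinary union bound over a family of intervals would cost the logarithm of their number. The next lemma replaces this number by an effective one. Its proof is the stopping argument of Lenglart [14].

**Lemma 6.** *Let $\mathcal U$ be a finite nonrandom family of disjoint intervals, let $\tau>0$, and put*
$$A_n=\sum_{U\in\mathcal U}\{1-\Delta_n(U,\tau)^{-1/2}\}.$$
*For $a\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Q_n(U,\tau)\le\log\Delta_n(U,\tau)+2\log(2a/\delta)$$
*for all $U\in\mathcal U$ and all $n$ with $A_n\le a$.*

*Proof.* The process $A_n$ is adapted and nondecreasing. Its increments are at most $1$, because each design point lies in at most one member of $\mathcal U$.

Consider the supermartingale $Z_n=\sum_U(\mathcal M_n(U)-1)$. Since $\mathcal M_n(U)\ge\Delta_n(U,\tau)^{-1/2}$ for every $U$,
$$Z_n\ge-A_n,\qquad\text{and}\qquad Z_n\ge\mathcal M_n(U)-1-A_n\quad\text{for each }U.$$
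Stop at the first $n$ with $A_n>a$. The stopped process $Z_n+a+1$ is a nonnegative supermartingale starting at $a+1$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $(a+1)/\delta$. On this event, $\mathcal M_n(U)\le Z_n+1+a\le2a/\delta$ whenever $A_n\le a$. $\square$

For a grid interval $U$, let $\mathcal U(U)$ consist of the grid intervals of the same type whose left endpoints differ from that of $U$ by multiples of $|U|$. Let $A_n(U,\tau)$ be the sum in Lemma 6 for this family.

**Theorem 4.** *Under (1.2) and (4.1), with probability at least $1-\delta$, for all $n\ge1$, all $\tau=2^l$ with $l\in\mathbb Z$, and all grid intervals $U$ of any type $(j,r)$,*
$$Q_n(U,\tau)\le\log\Delta_n(U,\tau)+2\log\frac{1\vee A_n(U,\tau)}\delta+c\log\{r(j+2)(|l|+2)\log(16n)\}.$$

*Proof.* There are at most $r$ families of type $(j,r)$. Apply Lemma 6 to each, with $a=2^k$ for $k\ge0$, and with $\delta$ replaced by
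$$\frac{\delta}{11\,r^3(j+1)^2(|l|+1)^2(k+1)^2}.$$
These probabilities add up to less than $\delta$. Given $n$, $U$ and $\tau$, use the least $k\ge0$ with $A_n\le2^k$. Then $2^k\le2(1\vee A_n)\le2n$, and the bound follows. $\square$

From now on, $0<\varepsilon\le1$, $L=\log\log(16n/h)$, and $\tau$ is the power of two with
$$\varepsilon^2\lambda/2<\tau\le\varepsilon^2\lambda.\tag{4.3}$$
Then $\|f\|_{U,\tau}^2\le\varepsilon^2N_U(f)$. For $h<1$, we also have $L\ge1$ and $\log\{(|l|+2)\log(16n)\}\le CL$.

**Corollary 5.** *Assume (1.2) and (1.3) with $\sigma=1$. With probability at least $1-\delta$, the following holds for all admissible $(n,h)$, all grid intervals $U$ of any type $(j,r)$, all partitions of $U$ into intervals $I_1,\dots,I_k$, and all $f\in W^{m,2}(U)$:*
$$S(f1_U)^2\le\{\mu(f^21_U)+\varepsilon^2N_U(f)\}\,\{2\log(d/\delta)+CL+C\Lambda\},$$
*where $C=C(m,\varepsilon)$ and*
$$\Lambda=\log\{r(j+2)\}+k\log\{2+\ell(U)\}+\sum_{i=1}^k\vartheta(I_i).$$

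*Proof.* Use Theorem 4 with $v_i=1$, so that $\nu=\mu$. By (4.2) and Lemma 2(b),
$$A_n(U,\tau)\le C\sum_{U'\in\mathcal U(U)}\min\{1,\ell(U')\}\le C\,d.$$

For the determinant, Hadamard's inequality gives $\log\Delta_n\le\sum_q\log\{1+\mu(e_q^21_U)\}$ for any basis $(e_q)$ that is orthonormal for $\|\cdot\|_{U,\tau}$. Take a basis of the subspace on which all the $P_{I_i}$ vanish, and complete it by at most $mk$ functions. By (2.4) and Lemma 1(a), the first group contributes at most $(\lambda/\tau)\sum_i\vartheta(I_i)$. By (4.2), each of the others contributes at most $\log\{1+C\ell(U)\}$. $\square$

## 5. Uniform error bounds

*Proof of the Main Theorem for general $m$.* We may take $\sigma=1$, and we work on the event of Corollary 5. Choose an integer $K=K(m,\varepsilon)$ with $\rho^{K/2}\le\varepsilon$.

Let $(n,h)$ be admissible, and let $U$ be a union of at most $2K+1$ consecutive cells. It has a partition into at most $6K+3$ unresolved intervals. For this partition, Lemma 3 gives $\Lambda\le C(\log\chi+L)$. Since $U$ is resolved, Corollary 5 and Lemma 1(b) yield
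$$|S(f1_U)|\le\{\mu(f^21_U)+c\,\varepsilon^2E_U(f)\}^{1/2}\sqrt x,\qquad x=2\log(d/\delta)+C\log\chi+CL.\tag{5.1}$$

Let $t\in J_k$, and let $U_0$ be the union of the cells $J_i$ with $|i-k|\le K$. Then
$$\varphi^{nh}(t)=S(R_t1_{U_0})+\sum_{|i-k|>K}S(R_t1_{J_i}).\tag{5.2}$$
By (5.1), the first term is at most $\{s(t)+c\varepsilon b(t)\}\sqrt x$ in absolute value. By (5.1) and Lemma 4, the remaining terms contribute at most
$$c\sqrt x\sum_{|i-k|>K}E_{J_i}(R_t)^{1/2}\le c\,\varepsilon\,b(t)\sqrt x.$$
Since $c$ does not depend on $\varepsilon$, renaming $\varepsilon$ gives (1.9). $\square$

## 6. Uniform error bounds: linear splines

For $m=1$ the kernel is positive and unimodal. Cutting it by levels, instead of by cells, removes the doubling constant.

*Proof of the Main Theorem for $m=1$.* Again take $\sigma=1$ and work on the event of Corollary 5. Fix an admissible $(n,h)$ and a point $t$, and write $b=b(t)$ and $a=\lambda b^2$.

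The function $R_t$ is the unique minimizer of $\|f\|_{nh}^2-2f(t)$. Passing to $|f|$ does not increase this functional, so $R_t\ge0$. The reproducing property, applied to constants and to primitives vanishing at $t$, gives $\mu(R_t)=1$ and, for almost every $y$,
$$\lambda R_t'(y)=\mu(R_t1_{[0,y)})\quad(y<t),\qquad\lambda R_t'(y)=-\mu(R_t1_{(y,1]})\quad(y>t).$$
Thus $R_t$ is nonincreasing away from $t$, its maximum is $b^2$, and $|R_t'|\le1/\lambda$. Also $1\le nb^2$, so $a\ge h^2$.

Put $u(y)=1+|y-t|/a$, and for $k\ge1$,
$$\psi_k=(R_t-2^{-k}b^2u)_+,\qquad g_k=R_t-\psi_k=\min(R_t,\,2^{-k}b^2u).$$
Both are nonnegative, and $\psi_k$ is unimodal with total variation at most $2b^2$. Where $\psi_k>0$, we have $\lambda|g_k'|=2^{-k}$. Hence $\langle\psi_k,g_k\rangle_{nh}\ge-2^{1-k}b^2$, and
$$\|g_k\|_{nh}^2=g_k(t)-\langle\psi_k,g_k\rangle_{nh}\le3\cdot2^{-k}b^2.\tag{6.1}$$

Let $2^{-j}$ be the largest power of two not exceeding $\min(1,2^{-k-1}a)$. Let $U_k$ be the union of the dyadic intervals of this length that meet the interval $\{\psi_k>0\}$. Each $y\in U_k$ is within $2^{-k-1}a$ of a point $z$ with $\psi_k(z)>0$, and so
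$$R_t(y)\ge2^{-k}b^2\{u(z)-\tfrac12\}\ge2^{-k}b^2u(y)/3.$$
Together with $R_t\le b^2$ and $\mu(R_t)=1$, this gives
$$\sup_{U_k}u\le3\cdot2^k,\qquad|U_k|\le6\cdot2^ka,\qquad\mu(u1_{U_k})\le3\cdot2^k\lambda/a.\tag{6.2}$$
Therefore $\ell(U_k)\le18\cdot4^k$, and $U_k$ has type $(j,r)$ with $r\le24\cdot4^k$ and $j\le k+2+2\log_2(1/h)$.

Cut $U_k$ at its interior points where $u$ is an integer power of $1+2^{-k/2}$. This makes at most $ck2^{k/2}$ intervals $I$, each with $|I|\le2^{-k/2}a\inf_Iu$. By (6.2), the values $\vartheta(I)=\ell(I)$ add up to at most $3\cdot2^{k/2}$. So for this partition, $\Lambda\le c\,(L+k^22^{k/2})$.

If $f\in W^{1,2}(0,1)$ vanishes outside $U_k$, then $N_{U_k}(f)\le c\|f\|_{nh}^2$. Indeed, either $f$ vanishes at an endpoint of $U_k$ and Poincaré's inequality applies, or $U_k=[0,1]$, which is resolved. For such $f$, Corollary 5 gives
$$S(f)^2\le\{\mu(f^2)+c\,\varepsilon^2\|f\|_{nh}^2\}\,\{2\log(d/\delta)+CL+Ck^22^{k/2}\}.\tag{6.3}$$

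Choose $K\ge1$ with $\sum_{k>K}k2^{-k/4}\le\varepsilon$, and use the uniformly convergent expansion
$$R_t=\psi_K+\sum_{k>K}(\psi_k-\psi_{k-1}).$$
We have $\mu(\psi_K^2)\le s(t)^2$, and by (6.1), $\|\psi_K\|_{nh}\le cb$ and $\|\psi_k-\psi_{k-1}\|_{nh}\le c2^{-k/2}b$. The term with index $k$ vanishes outside $U_k$. With $x=2\log(d/\delta)+CL$ for a large enough $C$, (6.3) now gives
$$|\varphi^{nh}(t)|\le\Big\{s(t)+c\,\varepsilon b+c\,b\sum_{k>K}k\,2^{-k/4}\Big\}\sqrt x\le\{s(t)+c\,\varepsilon b\}\sqrt x.$$
Renaming $\varepsilon$ completes the proof. $\square$

## 7. Finite moments

Assume (1.10), scaled so that $B=1$. Then $\sigma_i\le1$. We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$ of Delyon [7]. It holds because the logarithm of the ratio of the right side to the left vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. It shows that (4.1) is satisfied with
$$v_i=(D_i^2+2\sigma_i^2)/3.$$
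Note that $\mathbb E[v_i\mid\mathcal F_{i-1}]=\sigma_i^2$. Let $\bar\nu(f)=\sum_{i\le n}\sigma_i^2f(X_i)$, so that $\bar\nu\le\mu$ and $\bar s_{nh}(t)^2=\bar\nu(R_t^2)$.

**Lemma 7.** *Let $\varepsilon>0$, $q>0$ and $\beta'>2/\kappa$. Almost surely, for all large $n$ and all dyadic intervals $I$ of length at least $n^{-q}$,*
$$\nu(I)\le(1+\varepsilon)\,\bar\nu(I)+n^{\beta'}.$$

*Proof.* Take $2/\kappa<\alpha<\beta'$. Since $\mathbb E[v_i^{\kappa/2}]\le1$, the Borel–Cantelli lemma shows that $\max_{i\le n}v_i\le n^\alpha$ for all large $n$.

For fixed $n$ and $I$, let $\xi_i=\min(1,n^{-\alpha}v_i)1_I(X_i)$. Choose $y>0$ with $e^y-1\le(1+\varepsilon)y$. By convexity,
$$\mathbb E[e^{y\xi_i}\mid\mathcal F_{i-1}]\le\exp\{(1+\varepsilon)\,y\,n^{-\alpha}\sigma_i^21_I(X_i)\}.$$
So $n^\alpha\sum_{i\le n}\xi_i$ exceeds $(1+\varepsilon)\bar\nu(I)+n^{\beta'}$ with probability at most $\exp(-yn^{\beta'-\alpha})$. Sum over the at most $2n^q$ intervals, and apply Borel–Cantelli again. $\square$

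*Proof of Theorem 2.* Let $h\in\mathcal H_n$. Some interval of length at least $1/(n+1)$ contains no design point. Repeated doubling gives $1+h^{-2m}\le\chi_0^{1+\log_2(n+1)}$. Thus $h\ge n^{-C}$ and $L\le C\log\log n$ for large $n$.

Take $K$ as in Section 5, and let $U$ be a union of at most $2K+1$ consecutive cells. By Lemma 3, $\ell(U^*)\le C$, and $U$ has type $(j,r)$ with $r\le C$ and $2^{-j}\ge n^{-C}$. A cutoff $\psi$ of width $|U|$ for $U$ has $\|\psi\|_{nh}^2\le C\lambda|U|^{1-2m}$. Since $1\le b(t)^2\|\psi\|_{nh}^2$ for $t\in U$,
$$\lambda^{-1}|U|^{2m-1}\le Cn^{-\beta}.\tag{7.1}$$

We first compare $\nu$ with $\bar\nu$. Split $U$ into $k=2^pr$ dyadic intervals $I$ of equal length, where $p$ is a fixed integer. By (2.3), for $y\in I$,
$$\sup_If^2\le f(y)^2+c\,k^{-1/2}\lambda^{-1}|U|^{2m-1}N_U(f),\qquad\sup_Uf^2\le c\,\lambda^{-1}|U|^{2m-1}N_U(f).$$
Bound $\nu(f^21_U)$ by $\sum_I\nu(I)\sup_If^2$, and use (7.1) and Lemma 7 with some $\beta'\in(2/\kappa,\beta)$. This gives
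$$\nu(f^21_U)\le(1+\varepsilon)\,\bar\nu(f^21_U)+C\{k^{-1/2}+k\,n^{\beta'-\beta}\}N_U(f),$$
with $C$ independent of $p$. Fix $p$ large. Then almost surely, for all large $n$, and all $h$, $U$ and $f$ as above,
$$\nu(f^21_U)\le(1+\varepsilon)\,\bar\nu(f^21_U)+\varepsilon^2N_U(f).\tag{7.2}$$
The choice $f=1$ yields
$$\lambda^{-1}|U|^{2m-1}\nu(U)\le C.\tag{7.3}$$

Next we bound the terms in Theorem 4, with $\tau$ as in (4.3). By (4.2) and (7.3), $\log\Delta_n(U,\tau)\le C$. The members of $\mathcal U(U)$ lying inside one cell $J$ contribute at most $C\lambda^{-1}|J|^{2m-1}\nu(J)\le C$ to $A_n(U,\tau)$. Every other member contains the left endpoint of a cell, so there are at most $M$ of them, and each contributes at most $1$. By Lemma 3,
$$A_n(U,\tau)\le CM\le C\,d\log n.$$
On the event of Theorem 4, it follows that for large $n$,
$$Q_n(U,\tau)\le x=2\log d+C\log\log n.$$
Here $C$ does not depend on $\delta$, since eventually $\log(1/\delta)\le\log\log n$. As $\delta$ is arbitrary, this holds almost surely for large $n$.

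By (7.2) and Lemma 1(b), we now have
$$|S(f1_U)|\le\{(1+\varepsilon)\,\bar\nu(f^21_U)+c\,\varepsilon^2E_U(f)\}^{1/2}\sqrt x.$$
Inserting this in (5.2) and using Lemma 4 gives $|\varphi^{nh}(t)|\le\{\bar s_{nh}(t)+c\varepsilon b(t)\}\sqrt x$. Finally $b(t)\le c\chi_0^cs(t)$ by Lemma 5, and we rename $\varepsilon$. $\square$

## 8. The bias

The reproducing property gives, for any design,
$$f^{nh}(t)-f_o(t)=\varphi^{nh}(t)-\lambda\int_0^1f_o^{(m)}R_t^{(m)}.\tag{8.1}$$
The last term is at most $\lambda^{1/2}b(t)\|f_o^{(m)}\|$ in absolute value. So (1.9) gives a band for $f_o$ under every sequential design, once a bound on $\|f_o^{(m)}\|$ is available. Under (1.11), the decay of the kernel gives more.

*Proof of Corollary 3.* Assume (1.11) with $h\le h_0\le1/2$. There are $\lfloor1/h\rfloor$ disjoint intervals of length $h$, each with $\ell\ge w_1$. By Lemma 2, $d\asymp1/h$, and $(n,h)$ is admissible if $h_0$ is small.

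An interval with $\ell<1$ has length at most $Ch$. By Lemma 1(c), so do unresolved intervals, and hence so do the cells. Lemma 5 then gives $b(t)^2\le C/(nh)$. By Cauchy–Schwarz on each cell and Lemma 4,
$$\lambda\int_0^1|R_t^{(m)}|\le\lambda^{1/2}\sum_i|J_i|^{1/2}E_{J_i}(R_t)^{1/2}\le C\,(nh^{2m+1})^{1/2}\,b(t)\le C\,h^m.\tag{8.2}$$

In case (i), (1.13) follows from (8.1), (8.2) and the Main Theorem, since $\chi\le1+h^{-2m}$ and $\delta$ is arbitrary.

In case (ii), let $I\subset I'$ with $|I'|\le2|I|$. If $|I|\ge h$, then $\ell(I')\le4^m(w_2/w_1)\ell(I)$. Otherwise $\ell(I')\le4^mw_2$. So $\chi$ is bounded. Also $b(t)^2\le Cn^{\gamma-1}$. Taking $2/\kappa<\beta<1-\gamma$ and a suitable $\chi_0$, we have $\mathcal G_n\subset\mathcal H_n$ for large $n$, and Theorem 2 gives (1.13).

Under the additional conditions, $\log d\asymp\log n$ and $\bar s_{nh}\le\sigma s$. By (8.2) and Lemma 5, the last term of (8.1) is $o(s(t)\sqrt{\log n})$, uniformly in $t$. Theorem 2 now gives (1.14). $\square$

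## 9. Lower bounds

*Proof of Theorem 1(a).* We may assume $\varepsilon<1$. Fix an integer $K$, and choose one point in each of the cells $J_1,J_{2K+2},J_{4K+3},\dots$. By Lemma 3, the number $k$ of these points is at least $d/\{(3m+3)(2K+1)\}$.

Let $t\ne t'$ be two of them. The index of any cell differs by more than $K$ from that of the cell of $t$, or from that of the cell of $t'$. By Cauchy–Schwarz and Lemmas 4 and 5,
$$|\operatorname{Cov}(\varphi^{nh}(t),\varphi^{nh}(t'))|=|\mu(R_tR_{t'})|\le2\rho^{K/2}b(t)b(t')\le\varepsilon\,s(t)s(t'),$$
provided $K$ is large enough in terms of $m$, $\varepsilon$ and the bound on $\chi$.

By Slepian's inequality, the maximum of $\varphi^{nh}/s$ over the chosen points is stochastically at least $\sqrt\varepsilon\,\xi_0+\sqrt{1-\varepsilon}\max_{1\le i\le k}\xi_i$, with independent standard normal $\xi_i$. The last maximum divided by $\sqrt{2\log k}$ tends to $1$ in probability. Since $\log k\ge\log d-O(1)$ and $\sqrt{1-\varepsilon}>1-\varepsilon$, the claim follows. $\square$

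The design for part (b) is a bounded variant of the example of Lai and Wei [12] for least squares in simple linear regression. When $f_o=0$, it uses only the observed responses.

*Proof of Theorem 1(b).* Let $n_0=\max(m+2,100)$, and let $X_1,\dots,X_{n_0}$ be distinct nonrandom points of $[0,1]$ with mean $1/2$. By (2.5), applied to cutoffs with disjoint supports around $m+2$ of these points, we may fix $\lambda>0$ so small that $d>m+1$ for all $n\ge n_0$, whatever the later design points are.

Let $\bar X_i$ and $\bar D_i$ denote the running means. Let $e_i\in\{-1,1\}$ be the sign of $\bar D_i$, and put
$$X_{i+1}=\bar X_i-e_i/\sqrt i,\qquad i\ge n_0.\tag{9.1}$$
Then
$$|\bar X_{i+1}-\bar X_i|=\frac1{(i+1)\sqrt i}\le\frac2{\sqrt i}-\frac2{\sqrt{i+1}}.$$
So the new points stay within $0.3$ of $1/2$. Moreover $\bar X_i$ converges to a limit $X^*$, and both $|X_i-X^*|$ and $|\bar X_i-X^*|$ are at most $Ci^{-1/2}$.

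Let $q(y)=y-\bar X_n$, so that $|q(X_i)|\le Ci^{-1/2}$ for $i\le n$. The updating formulas for sample variances and covariances give
$$\mu(q^2)=\log n+O(1),\qquad S(q)=O_{\mathbb P}(1)+\sum_{i=n_0}^{n-1}\frac{\sqrt i}{i+1}\{|\bar D_i|-e_iD_{i+1}\}.$$
The terms containing $e_iD_{i+1}$ form a martingale with variance $O(\log n)$. The variables $\sqrt i\,\bar D_i$ are standard normal, with correlations $\sqrt{i/j}$ for $i\le j$. By the Hermite expansion, the covariances of their absolute values obey the same bound. So the sum of the other terms has variance $O(\log n)$ and mean $\sqrt{2/\pi}\log n+O(1)$. Therefore
$$S(q)/\log n\to\sqrt{2/\pi}\quad\text{in probability.}\tag{9.2}$$

It remains to bound $b$ at the design points. Let $\|f\|_{nh}\le1$. Since $m\ge2$, and $\lambda$ and the initial points are fixed, $\|f''\|\le C$. Let $p$ be the linear Taylor polynomial of $f$ at $X^*$. Then
$$|f(X_i)-p(X_i)|\le C|X_i-X^*|^{3/2}\le Ci^{-3/4},\tag{9.3}$$
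and hence $\mu(p^2)\le C$. Write $p=\alpha_0+\alpha_1q$, so that $\mu(p^2)=n\alpha_0^2+\alpha_1^2\mu(q^2)$. It follows that $|\alpha_0|\le Cn^{-1/2}$ and $\|p\|_\infty\le C(\log n)^{-1/2}$.

The indices $i\le\sqrt{\log n}$ therefore contribute $o(1)$ to $\mu(p^2)$. By (9.3) and $\mu(f^2)\le1$, the other indices contribute at most $1+o(1)$. Thus $|\alpha_1|\le(1+o(1))/\sqrt{\log n}$, uniformly in $f$. By (2.1),
$$b(X_i)\le(1+o(1))\frac{|q(X_i)|}{\sqrt{\log n}}+Cn^{-1/2}+Ci^{-3/4}.$$
Consequently $d=\mu(b^2)$ is bounded, and $\mu(|q|\,b)\le(1+o(1))\sqrt{\log n}$.

Finally $q^{(m)}=0$, so
$$S(q)=\langle\varphi^{nh},q\rangle_{nh}=\mu(\varphi^{nh}q)\le\mu(|q|\,b)\,\sup_t\frac{|\varphi^{nh}(t)|}{b(t)}.$$
Together with (9.2), this proves the claim. $\square$

## References

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* 24, 2312–2320.

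[2] Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 331–355.

[3] Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *Proc. ICML*, 844–853.

[4] Deheuvels, P. and Mason, D. M. (2004). General asymptotic confidence bands based on kernel-type function estimators. *Stat. Inference Stoch. Process.* 7, 225–277.

[5] de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 1902–1933.

[6] Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* 121, 2899–2924.

[7] Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 752–779.

[8] Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. *IMS Lecture Notes Monogr. Ser.* 51, 220–237. arXiv:math/0612776.

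[9] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33, 1380–1403.

[10] Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

[11] Janz, D., Burt, D. and González, J. (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *Proc. AISTATS*, 2486–2495.

[12] Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.

[13] Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. COLT*.

[14] Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13, 171–179.

[15] Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

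[16] Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* 23, 1175–1197.

[17] Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41, 2608–2638.

[18] Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

[19] Vakili, S., Scarlett, J. and Javidi, T. (2021). Open problem: tight online confidence intervals for RKHS elements. *Proc. COLT*. arXiv:2110.15458.

[20] Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45, 133–150.

[21] Zhao, Z. and Wu, W. B. (2008). Confidence bands in nonparametric time series regression. *Ann. Statist.* 36, 1854–1878.
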